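\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}
\title{Global Gain Scheduling with Dither and a Neural Operator for a Transport PDE with Sector-Bounded Nonlinear Recirculation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain-scheduled backstepping with a neural operator (NO) is known to stabilize the PDE $u_t=u_x+\beta(x,u(0,t))u(0,t)$ locally. We make the stabilization global when $\beta$ is bounded, locally Lipschitz, and Lipschitz in $x$ uniformly in its second argument. The controller sends a fast dither through the boundary, periodically resets the dither amplitude in proportion to the norm of the state, and schedules the gain on this amplitude. For any prescribed decay rate, one DeepONet of fixed accuracy gives exponential stability in $H^1$ and in the sup norm from all initial states. No derivative of the kernel is approximated, and the threshold on the kernel residual is sharp. A second controller achieves the same estimates knowing only the bound on $\beta$ and its Lipschitz constant in $x$. Examples in this class show that scheduling on the outlet value is not globally stabilizing, and that exact predictor feedback can lose global stability under arbitrarily small model errors. Our controllers are time-varying, use noise-free state measurements, and require a large overshoot and a large input bandwidth.
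\end{abstract}

\section{Introduction}

\paragraph{Goals and results}
Lamarque, Bhan, Vazquez, and Krstic \cite{LBVK} designed a gain-scheduled (GS) boundary controller for a transport PDE with recirculation gain $\beta(x,\nu)$, where $\nu=u(0,t)$ is the outlet value. Their backstepping kernel is frozen at the current $\nu$ and is produced by a neural operator (NO). Their main result \cite[Thm.~3]{LBVK} gives the decay $e^{-ct/2}$ of a squared $H^1$ norm, provided this squared norm is initially $\mathcal O(ce^{-2c})$. The kernel and three of its derivatives must be approximated with accuracy $\mathcal O(e^{-c/2})$.

We prove the same decay for \emph{all} initial states when $\beta$ and $\beta_x$ are bounded. We keep the linear kernel equation and a scalar scheduling variable, but this variable is now the amplitude of a dither. Only the kernel itself is approximated, with an accuracy of the optimal order $ce^{-c/4}$. We then remove the need to know $\beta$.

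\paragraph{Gain scheduling and dither}
Guarantees for GS usually require the scheduling variable to move slowly, which makes them local \cite{RS}. A dither amplitude is chosen by the controller, so it can be held constant however fast the state moves.

It is classical that dither replaces a nonlinearity by a smoothed one \cite{GV,ZS}, and this holds even for discontinuous nonlinearities \cite{IJJV}. See \cite{WTP} for a recent model-free use of dither in ODEs. We also borrow from Coron's return method \cite{Coron}, which linearizes along a large trajectory that starts and ends at the origin, and from iterative state steering \cite{LO}, which repeats a contracting maneuver.

\paragraph{Stabilization of nonlinear hyperbolic PDEs}
The linear design is due to \cite{KS}, and an explicit GS example appears in \cite{SKSB}. Gains held constant between updates are used for time-varying linear PDEs in \cite{KEK,ZAEY}. Backstepping gives local results for quasilinear systems \cite{CVKB} and for Volterra series nonlinearities \cite{K26a,K26b}.

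Global results come from prediction. Exact nonlinear predictors are used for ODEs with input delay in \cite{K10} and for semilinear hyperbolic systems in \cite{SA}. Approximate predictors suffice for globally Lipschitz ODEs \cite{Kar}. An exact predictor is easy to write down for our plant. However, $\beta(x,\nu)\nu$ need not be globally Lipschitz, and we show that this predictor can then have no global robustness margin.

\paragraph{Learning approximations with stability guarantees}
NO approximation of backstepping kernels began with \cite{BSK}. The analysis with the exact kernel in the transformation, which we follow, is from \cite{LBVK,VK}. Unknown linear recirculation is treated in \cite{LBSK}. For nonlinear plants, the NO results known to us are local \cite{LBVK,K26d}, local and practical \cite{K26c}, or semiglobal and practical \cite{BQKS}. One obstacle to a global result is that an NO is accurate only on a compact set. In our design the input of the NO is an average of $\beta$, and it stays in one compact set whatever the size of the state.

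\paragraph{Paper outline}
Sec.~\ref{sec:design} gives the design. Secs.~\ref{sec:kernel} and~\ref{sec:NO} treat the kernel and its approximation. The main result is stated in Sec.~\ref{sec:main} and proved in Secs.~\ref{sec:target} and~\ref{sec:plant}. Sec.~\ref{sec:free} treats unknown $\beta$, and Sec.~\ref{sec:examples} contains examples.

\paragraph{Contributions}
Theorem~\ref{thm:main} gives global exponential stabilization for bounded $\beta$ and $\beta_x$, with constants that do not involve $\beta_\nu$. If the bounds hold only for $|\nu|\le B_\nu$, as in \cite{LBVK}, the guaranteed radius of attraction is proportional to $B_\nu$ (Corollary~\ref{cor:regional}). Theorem~\ref{thm:free} gives one controller for all plants with given global bounds. Propositions~\ref{prop:orbit}--\ref{prop:sharp} show that the controller of \cite{LBVK} is not global, that exact prediction is not robustly global, and that our accuracy threshold is sharp.

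These gains have a price. Our feedback is not static, its overshoot bound is much larger than that of \cite{LBVK}, and its dither is fast. We do not treat measurement noise or actuator dynamics.

\paragraph{Notation}
On $[0,1]$, the sup, $L^1$ and $L^2$ norms are $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|$. We write $(g*h)(x)=\int_0^xg(x-\xi)h(\xi)d\xi$, $u(t)=u(\cdot,t)$ and $s_+=\max(s,0)$. The Lipschitz constant of $g$ is $\Lip g$. As in \cite{LBVK},
\[
\Omega(g):=g(0)^2+\|g\|^2+\|g'\|^2 ,
\]
and we note that $\|g\|_\infty^2\le2\Omega(g)$.

\section{Gain-Scheduled PDE Backstepping with Dither}\label{sec:design}

The plant is
\begin{align}
u_t(x,t)&=u_x(x,t)+f(x,u(0,t)),\qquad f(x,\nu):=\beta(x,\nu)\nu,\label{eq:plant}\\
u(1,t)&=U(t),\label{eq:bc}
\end{align}
for $x\in[0,1]$ and $t\ge0$, with initial state $u_0$. We write $y(t)=u(0,t)$. For $B\ge1$ and $D>0$, let $\mathcal B(B,D)$ be the set of locally Lipschitz functions $\beta:[0,1]\times\mathbb R\to\mathbb R$ such that, for all $\nu$,
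\begin{equation}
\|\beta(\cdot,\nu)\|_\infty\le B,\qquad \Lip\beta(\cdot,\nu)\le D.\label{eq:class}
\end{equation}

Solutions are understood along characteristics. A continuous function $v$ solves $v_t=v_x+F$ on a time interval $I$ if
\begin{equation}
v(x,t)=v(x+t-s,s)+\int_s^tF(x+t-\sigma,\sigma)\,d\sigma\label{eq:char}
\end{equation}
whenever $s\le t$ lie in $I$ and $x+t-s\le1$. We denote by $[F]_I$ the supremum of the absolute values of all these integrals. It is at most $\sup|F|$, and it can be far smaller when $F$ oscillates.

\emph{The dither.} Fix integers $N\ge1$ and $T\ge2$. Let $z_N$ be the $1$-periodic function that, on $[0,1]$, moves at constant speed through the values
\[
0,\ \tfrac1N,\ 0,\ -\tfrac1N,\ 0,\ \tfrac2N,\ 0,\ -\tfrac2N,\ 0,\ \dots,\ 1,\ 0,\ -1,\ 0 .
\]
One period consists of $4N$ linear pieces with slopes $\pm2(N+1)$. Let $\chi$ be the indicator function of $[1,T]$ and set
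\[
d(\tau)=\chi(\tau)z_N(N\tau).
\]
This function is Lipschitz on $\mathbb R$. For large $N$ its values are distributed almost according to the density $\rho(z)=(1-|z|)_+$.

\emph{The scheduled coefficients.} For an amplitude $r>0$, define
\begin{equation}
a_r(x)=\int_{-1}^1z(1-|z|)\,\beta(x,rz)\,dz,\qquad b_r(x)=\int_{-1}^1|z|\,\beta(x,rz)\,dz.\label{eq:ab}
\end{equation}
For $\beta\in\mathcal B(B,D)$ and every $r$,
\begin{equation}
\|a_r\|_\infty\le B/3,\quad \Lip a_r\le D/3,\quad \|b_r\|_\infty\le B,\quad\Lip b_r\le D.\label{eq:abbounds}
\end{equation}
The design rests on the following fact, made precise in Lemma~\ref{lem:avg}. If $y=rd+\eta$, with $\eta$ slow and small relative to $r$, then $f(x,y)$ acts on $[1,T]$ like the affine function $ra_r(x)+b_r(x)\eta$. We compensate $ra_r$ by feedforward and apply linear backstepping to the coefficient $b_r$. The kernel for a coefficient $b$ solves \cite{KS}
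\begin{equation}
k=-b+b*k.\label{eq:kernel}
\end{equation}

\emph{The control law.} Let $\hat a$ and $\hat k$ be continuous approximations of $a_r$ and of the kernel for $b_r$. Define
\[
\phi(x,\tau)=d(\tau+x)-\int_\tau^{\tau+x}\hat a(\tau+x-s)\chi(s)\,ds .
\]
Then
\begin{equation}
\phi_\tau=\phi_x+\hat a(x)\chi(\tau),\qquad\phi(0,\tau)=d(\tau),\qquad\phi(\cdot,0)=\phi(\cdot,T)=0.\label{eq:phi}
\end{equation}
A \emph{cycle} with data $(r,\hat a,\hat k)$, started at time $t_0$, is the feedback
\begin{align}
U(t_0+\tau)&=r\phi(1,\tau)+\int_0^1\hat k(1-\xi)\big[u(\xi,t_0+\tau)-r\phi(\xi,\tau)\big]d\xi+p_0(1-\tau)_+,\label{eq:law}\\
p_0&=u(1,t_0)-\int_0^1\hat k(1-\xi)u(\xi,t_0)\,d\xi,\nonumber
\end{align}
for $\tau\in[0,T]$. The term with $p_0$ keeps $U$ continuous. It removes compatibility conditions, as the dynamic extension in \cite{CVKB} does.

Given a schedule $r\mapsto(\hat a_r,\hat k_r)$, the controller runs the cycles
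\begin{equation}
t_0=nT,\qquad r=r_n:=\Lambda\|u(nT)\|_\infty,\qquad(\hat a,\hat k)=(\hat a_{r_n},\hat k_{r_n}),\qquad n=0,1,\dots,\label{eq:schedule}
\end{equation}
where $\Lambda$ is a design constant. If $r_n=0$ we set $U=0$, and the state stays at zero.

\section{Existence and Bounds of the Backstepping Kernel}\label{sec:kernel}

The following facts are standard; see \cite{BSK}. We include the short proof for the sake of the constants.

\begin{lemma}\label{lem:kernel}
{\em [Kernel and residual.]} Let $b\in C[0,1]$ with $\|b\|_\infty\le B$.
\begin{enumerate}
\item Equation \eqref{eq:kernel} has a unique continuous solution $k=:\mathcal K(b)$, and $1+\|k\|_1\le e^B$. The maps $g\mapsto g-k*g$ and $g\mapsto g-b*g$ are inverse to each other.
\item For two such coefficients, $\|\mathcal K(b)-\mathcal K(\bar b)\|_\infty\le e^{2B}\|b-\bar b\|_\infty$.
\item For $\hat k\in C[0,1]$, the residual $\delta:=\hat k+b-b*\hat k$ satisfies
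\begin{equation}
\delta=(\hat k-k)-b*(\hat k-k).\label{eq:res}
\end{equation}
Hence $\|\delta\|_\infty\le(1+B)\|\hat k-k\|_\infty$. If $\|\delta\|_1\le1$, then $1+\|\hat k\|_1\le2e^B$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The convolution powers satisfy $|b^{*n}(x)|\le B^nx^{n-1}/(n-1)!$. So $k=-\sum_{n\ge1}b^{*n}$ solves \eqref{eq:kernel}, and $\|k\|_1\le e^B-1$. Equation \eqref{eq:kernel} says that the two maps are inverse, which also gives uniqueness.

Let $Ag=g-b*g$ and $\bar Ag=g-\bar b*g$. These operators commute, and their inverses have norm at most $e^B$ in $C[0,1]$ and in $L^1$. Part 2 follows from $A\bar A(\mathcal K(b)-\mathcal K(\bar b))=-\bar Ab+A\bar b=\bar b-b$. Part 3 follows from $\delta=A(\hat k-k)$.
\end{IEEEproof}

\section{One Neural Operator Approximates the Kernel at All Amplitudes}\label{sec:NO}

\begin{theorem}\label{thm:UAT}
{\em [DeepONet universal approximation \cite{CC,Lu}.]} Let $H\subset C[0,1]$ be compact, let $\mathcal G:H\to C[0,1]$ be continuous, and let $\epsilon>0$. There are points $x_1,\dots,x_m\in[0,1]$ and finitely many $\tanh$ networks $g_j:\mathbb R^m\to\mathbb R$ and $h_j:\mathbb R\to\mathbb R$ such that
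\[
\Big|\mathcal G(b)(x)-\sum_jg_j\big(b(x_1),\dots,b(x_m)\big)h_j(x)\Big|<\epsilon\qquad\text{for all }b\in H,\ x\in[0,1].
\]
\end{theorem}

We take
\[
H=\{b\in C[0,1]:\ \|b\|_\infty\le B,\ \Lip b\le4D\}.
\]
By \eqref{eq:abbounds}, $b_r\in H$ for all $r>0$ and all $\beta\in\mathcal B(B,D)$. The factor $4$ is needed only in Sec.~\ref{sec:free}.

\begin{definition}
A map $\hat{\mathcal K}:H\to C[0,1]$ is an \emph{$(\epsilon,K)$-approximation} if, for all $b\in H$,
\[
\|\hat{\mathcal K}(b)-\mathcal K(b)\|_\infty\le\epsilon,\qquad\|\hat{\mathcal K}(b)\|_\infty\le K,\qquad\Lip\hat{\mathcal K}(b)\le K .
\]
\end{definition}

The constant $K$ may be large. No derivative of $\hat{\mathcal K}(b)$ has to be close to that of $\mathcal K(b)$.

\begin{theorem}\label{thm:NO}
{\em [Existence of the NO.]} For every $\epsilon>0$ there is a DeepONet that is an $(\epsilon,K)$-approximation for some finite $K$.
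\end{theorem}

\begin{IEEEproof}
The set $H$ is compact by the Arzel\`a--Ascoli theorem, and $\mathcal K$ is continuous on it by Lemma~\ref{lem:kernel}. Apply Theorem~\ref{thm:UAT}. The coefficients $g_j$ are bounded on $H$ and the $h_j$ are smooth, so $K$ exists.
\end{IEEEproof}

\section{Main Result: Globally Stabilizing DeepONet Gain Scheduling}\label{sec:main}

\begin{theorem}\label{thm:main}
{\em [Global stabilization by gain scheduling.]} Let $B\ge1$, $D,K,c>0$ and $\theta\in(0,1)$. There are positive constants $T,\Lambda,\kappa,M_0$ that depend only on $(B,c,\theta)$, and constants $N,M$ that depend also on $(D,K)$, with the following property. Let $\beta\in\mathcal B(B,D)$, and suppose that for every $r>0$
\begin{gather}
\int_0^1e^{cx/4}\big|\hat k_r+b_r-b_r*\hat k_r\big|(x)\,dx\le\theta,\label{eq:H1}\\
\|\hat k_r\|_\infty\le K,\qquad\Lip\hat k_r\le K,\qquad\|\hat a_r-a_r\|_\infty\le\kappa,\qquad\Lip\hat a_r\le6D.\label{eq:H2}
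\end{gather}
Then for every $u_0\in C[0,1]$ the closed loop \eqref{eq:plant}, \eqref{eq:bc}, \eqref{eq:law}, \eqref{eq:schedule} has a unique solution, and
\begin{equation}
\|u(t)\|_\infty\le M_0\|u_0\|_\infty e^{-\frac c4t},\qquad t\ge0.\label{eq:sup}
\end{equation}
For every $u_0\in H^1(0,1)$, the solution stays in $H^1(0,1)$ and
\begin{equation}
\Omega(u(t))\le M\,\Omega(u_0)e^{-\frac c2t},\qquad t\ge0.\label{eq:Omega}
\end{equation}
In particular, let $\hat{\mathcal K}$ be any $(\epsilon,K)$-approximation with
\begin{equation}
0<\epsilon<\epsilon^*:=\frac{c}{4(1+B)(e^{c/4}-1)}.\label{eq:eps}
\end{equation}
Then $\hat k_r=\hat{\mathcal K}(b_r)$ and $\hat a_r=a_r$ satisfy \eqref{eq:H1} and \eqref{eq:H2} with $\theta=\epsilon/\epsilon^*$.
\end{theorem}

The theorem includes a global margin for model errors. Suppose that this NO schedule is computed from a model $\beta^0\in\mathcal B(B,D)$, and let $\varrho=\sup|\beta-\beta^0|$. Passing from $\beta^0$ to $\beta$ changes $a_r$ and $b_r$ by at most $\varrho$. By Lemma~\ref{lem:kernel}, it changes the residual by at most $2e^B\varrho$. So the design with $\theta=(1+\epsilon/\epsilon^*)/2$ works for all $\beta\in\mathcal B(B,D)$ with
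\begin{equation}
\varrho\le\min\big\{\kappa,\ \tfrac14(1-\epsilon/\epsilon^*)e^{-B-c/4}\big\}.\label{eq:margin}
\end{equation}

The next statement covers every plant of \cite[Thm.~3]{LBVK}.

\begin{corollary}\label{cor:regional}
{\em [Bounds on a range of outlet values.]} Let $\beta$ be locally Lipschitz.
\begin{enumerate}
\item Suppose that \eqref{eq:class} holds for $|\nu|\le B_\nu$, and that \eqref{eq:H1} and \eqref{eq:H2} hold for $r\le B_\nu/2$. Then the conclusions of Theorem~\ref{thm:main} hold whenever $\|u_0\|_\infty\le B_\nu/(2\Lambda)$. Moreover $\Lambda\le e^{CB}$, where $C$ depends only on $(c,\theta)$.
\item Suppose that $\max_{x,\,|\nu|\le R}|\beta(x,\nu)|=o(\log R)$ as $R\to\infty$. Then, for every $c>0$ and every sup-norm ball of initial states, there are a DeepONet and design constants for which \eqref{eq:sup} and \eqref{eq:Omega} hold on that ball.
\end{enumerate}
\end{corollary}

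Sec.~\ref{sec:target} bounds the response of the target system to a perturbation and shows that the dither makes the perturbation small. Sec.~\ref{sec:plant} combines the two estimates and proves the theorem and the corollary.

\section{Analysis of the Perturbed Target System}\label{sec:target}

We use two consequences of \eqref{eq:char}. Let $v$ solve $v_t=v_x+F$ with $F$ bounded. First, for $h\in C[0,1]$, the function $h*v$ solves
\begin{equation}
(h*v)_t=(h*v)_x-h(x)v(0,t)+h*F.\label{eq:conv}
\end{equation}
To see this, apply \eqref{eq:char} to each value of $v$ in $(h*v)(x+t-s,s)$. Follow its characteristic until time $t$ or until it reaches the outlet, and use Fubini's theorem.

Second, if the time interval is $[0,t_1]$, then $v(0,t)=v(1,t-1)+\int_{t-1}^tF(t-s,s)ds$ for $t\ge1$. Hence
\begin{equation}
\Lip\big(v(0,\cdot)|_{[1,t_1]}\big)\le\Lip v(1,\cdot)+2\sup|F|+\sup_t\Lip F(\cdot,t).\label{eq:outlet}
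\end{equation}
This bound does not depend on how fast $F$ varies in time.

\begin{lemma}\label{lem:linear}
{\em [Estimate for the perturbed linear loop.]} Let $b,\hat k\in C[0,1]$ with $\|b\|_\infty\le B$. Suppose that, for some $\mu>0$, the residual satisfies
\begin{equation}
\int_0^1e^{\mu x}|\delta(x)|\,dx\le\vartheta<1.\label{eq:mu}
\end{equation}
Let $\Delta$ and $p$ be continuous, and let $v$ solve, on $I=[t_0,t_1]$,
\[
v_t=v_x+b(x)v(0,t)+\Delta(x,t),\qquad v(1,t)=(\hat k*v)(1,t)+p(t).
\]
Then, for $t\in I$,
\begin{equation}
\|v(t)\|_\infty\le G\Big(e^{-\mu(t-t_0)}\|v(t_0)\|_\infty+[\Delta]_I+\sup_I|p|\Big),\qquad G:=\frac{5(1+B)e^{B+\mu}}{1-\vartheta}.\label{eq:G}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $t_0=0$. Let $\zeta$ solve $\zeta_t=\zeta_x+\Delta$ with $\zeta(\cdot,0)=0$ and $\zeta(1,\cdot)=0$. Then $|\zeta|\le[\Delta]_I$. Set
\[
\bar v=v-\zeta,\qquad k=\mathcal K(b),\qquad w=\bar v-k*\bar v,
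\]
so that $\bar v=w-b*w$. We have $\bar v_t=\bar v_x+b(x)v(0,t)$. By \eqref{eq:conv}, the identity $b-k*b=-k$, and \eqref{eq:res}, the target system is
\begin{align*}
w_t&=w_x-k(x)\zeta(0,t),\\
w(1,t)&=(\delta*w)(1,t)+(\hat k*\zeta)(1,t)+p(t).
\end{align*}

Let $W(s)=w(1,s)$ for $s\ge0$ and $W(s)=w(1+s,0)$ for $s\in[-1,0]$. The first equation gives
\begin{equation}
|w(x,t)-W(t+x-1)|\le e^B[\Delta]_I.\label{eq:wW}
\end{equation}
Since $\|\hat k\|_1\le2e^B$, the second equation then gives
\[
|W(t)|\le\int_0^1|\delta(\xi)|\,|W(t-\xi)|\,d\xi+S,\qquad S:=3e^B[\Delta]_I+\sup_I|p| .
\]

Let $\Psi(s)=e^B\|v(0)\|_\infty e^{-\mu s}+S/(1-\vartheta)$. Then $|W|\le\Psi$ on $[-1,0]$. By \eqref{eq:mu},
\[
\int_0^1|\delta(\xi)|\Psi(t-\xi)\,d\xi+S\le\Psi(t).
\]
Therefore the maximum of $(|W|-\Psi)_+$ over $[-1,t_1]$ is at most $\vartheta$ times itself, and so it is zero. Now \eqref{eq:wW} gives
\[
\|v(t)\|_\infty\le(1+B)\big(\Psi(t-1)+e^B[\Delta]_I\big)+[\Delta]_I,
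\]
which implies \eqref{eq:G}.
\end{IEEEproof}

We turn to the perturbation. The change of variables
\begin{equation}
u\mapsto u/r,\qquad U\mapsto U/r,\qquad\beta(x,\nu)\mapsto\beta(x,r\nu)\label{eq:scale}
\end{equation}
preserves the form of the plant and the class $\mathcal B(B,D)$. It turns $a_r,b_r$ into the coefficients at amplitude $1$. So it suffices to treat $r=1$, as long as no estimate uses a Lipschitz constant in $\nu$. In the next two lemmas $\beta\in\mathcal B(B,D)$, $a=a_1$ and $b=b_1$. For $|\nu|\le2$ we have $|f(x,\nu)|\le2B$ and $\Lip f(\cdot,\nu)\le2D$.

\begin{lemma}\label{lem:sweep}
{\em [One period of dither.]} Fix $x\in[0,1]$.
\begin{enumerate}
\item Let $z:[0,1]\to[-1,1]$ be continuous and consist of $m$ linear pieces with slopes $\pm\omega$, where $1+2m\le4\omega$. Let $\eta:[0,\ell]\to[-1,1]$ be $L$-Lipschitz, and let $\eta_0=\eta(0)$. Then
\begin{equation}
\Big|\frac1\ell\int_0^\ell f\big(x,z(s/\ell)+\eta(s)\big)ds-\int_0^1f\big(x,z(s)+\eta_0\big)ds\Big|\le8BL\ell.\label{eq:freeze}
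\end{equation}
This applies in particular to $z=z_N$.
\item For $|\eta_0|\le1$,
\begin{equation}
\Big|\int_0^1f\big(x,z_N(s)+\eta_0\big)ds-a(x)-b(x)\eta_0\Big|\le\frac{4B}N+4B\eta_0^2.\label{eq:affine}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $g=f(x,\cdot)$.

\underline{Proof of \eqref{eq:freeze}:} Let $\Gamma$ be a primitive of $g$. Put $Z(s)=z(s/\ell)$ and $Q=\Gamma(Z+\eta)-\Gamma(Z+\eta_0)$. Then $|Q|\le2BL\ell$. On each linear piece, almost everywhere,
\[
\dot Q=\pm\frac\omega\ell\big[g(Z+\eta)-g(Z+\eta_0)\big]+g(Z+\eta)\dot\eta .
\]
Integrate over each piece, solve for the integral of the bracket, and add. This gives
\[
\Big|\int_0^\ell\big[g(Z+\eta)-g(Z+\eta_0)\big]ds\Big|\le\frac\ell\omega(2m+1)\,2BL\ell\le8BL\ell^2 .
\]

\underline{Proof of \eqref{eq:affine}:} In one period, $z_N$ crosses a level $z$ with $(j-1)/N<|z|<j/N$ exactly $2(N-j+1)$ times, at speed $2(N+1)$. So its values have the density $\rho_N(z)=(N-j+1)/(N+1)$ there. Both $\rho_N(z)$ and $\rho(z)$ lie between $(N-j)/N$ and $(N-j+1)/N$. Hence $\|\rho_N-\rho\|_{L^1(\mathbb R)}\le2/N$, and the integral in \eqref{eq:affine} is within $4B/N$ of
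\[
\int g(z+\eta_0)\rho(z)\,dz=\int_{-2}^2g(z)\rho(z-\eta_0)\,dz .
\]
The function $\rho'$ has total variation $4$, so $\|\rho'(\cdot-h)-\rho'\|_{L^1(\mathbb R)}\le4|h|$. Integrating in $h$ gives
\[
\|\rho(\cdot-\eta_0)-\rho+\eta_0\rho'\|_{L^1(\mathbb R)}\le2\eta_0^2 .
\]
Since $\int g\rho=a(x)$, $-\int g\rho'=b(x)$ and $|g|\le2B$ on $[-2,2]$, this proves \eqref{eq:affine}.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
{\em [Averaging along characteristics.]} Let $I=[1,\tau_1]\subset[1,T]$. Let $\eta:I\to\mathbb R$ be $L$-Lipschitz with $|\eta|\le E\le1$. Then
\[
\Delta_0(x,\tau):=f\big(x,d(\tau)+\eta(\tau)\big)-a(x)-b(x)\eta(\tau)
\]
satisfies
\[
[\Delta_0]_I\le4BE^2+\frac{12B+4D+9BL}N .
\]
\end{lemma}

\begin{IEEEproof}
We have $|\Delta_0|\le4B$ and $\Lip\Delta_0(\cdot,\tau)\le4D$. A time interval in \eqref{eq:char} has length at most $1$. It consists of full periods $[j/N,(j+1)/N]$ and at most two partial ones. The partial periods contribute at most $8B/N$.

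On a full period we bound the mean of the integrand. Freezing the space argument costs $4D/N$. Freezing $\eta$ at the left endpoint costs $BL/N$ in the term $b\eta$, and $8BL/N$ in the term $f$ by \eqref{eq:freeze}. What remains is at most $4B/N+4BE^2$ by \eqref{eq:affine}. The full periods have total length at most $1$, so adding these bounds proves the lemma.
\end{IEEEproof}

\section{Global Stability in the Original Plant Variable}\label{sec:plant}

\begin{lemma}\label{lem:wp}
{\em [Well-posedness.]} Let $\beta\in\mathcal B(B,D)$ and $u(t_0)\in C[0,1]$. The plant has a unique solution for every continuous input with $U(t_0)=u(1,t_0)$. It also has a unique solution over a cycle \eqref{eq:law}. In both cases
\begin{equation}
|y(t)|\le e^B\|u(t_0)\|_\infty\qquad\text{for }t\in[t_0,t_0+1].\label{eq:first}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal U(s)=u(1+s-t_0,t_0)$ for $s\in[t_0-1,t_0]$ and $\mathcal U(s)=U(s)$ for $s\ge t_0$. The plant is equivalent to
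\begin{equation}
u(x,t)=\mathcal U(t+x-1)+\int_{\max(t_0,\,t+x-1)}^tf\big(x+t-s,y(s)\big)\,ds.\label{eq:rep}
\end{equation}
For $x=0$ and $t\le t_0+1$, this is a Volterra equation for $y$ that does not involve $U$. Since $f$ is locally Lipschitz and $|f(x,\nu)|\le B|\nu|$, it has a unique continuous solution. Gronwall's inequality gives \eqref{eq:first}. Then \eqref{eq:rep} determines $u$ from $U$.

Inserting \eqref{eq:rep} in \eqref{eq:law} gives a linear Volterra equation $U(t)=g(t)+\int_{t_0}^t\hat k(t-s)U(s)ds$, where $g$ is known and continuous. It has a unique continuous solution, and $U(t_0)=u(1,t_0)$ by the choice of $p_0$. Repeat the argument on the following unit intervals.
\end{IEEEproof}

\begin{lemma}\label{lem:cycle}
{\em [Contraction over one cycle.]} Let $\mu>0$ and $\vartheta,q\in(0,1)$. Let $G$ be as in \eqref{eq:G}, and set $L=1+6B+8D+3K(1+B)$. Suppose that
\begin{equation}
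4G^3e^{-\mu(T-1)}\le q,\qquad\Lambda\ge\frac{64BG^7}q,\qquad\kappa=\frac q{4G\Lambda},\qquad N\ge\frac{12B+4D+9BL}\kappa.\label{eq:par}
\end{equation}
Let $\beta\in\mathcal B(B,D)$ and $r>0$. Let $(\hat a,\hat k)$ satisfy \eqref{eq:H2}, and \eqref{eq:mu} with $b=b_r$. If $\|u(t_0)\|_\infty\le r/\Lambda$, then the cycle \eqref{eq:law} yields
\begin{equation}
\|u(t_0+T)\|_\infty\le q\,r/\Lambda.\label{eq:contract}
\end{equation}
Throughout the cycle,
\begin{equation}
|y(t)|\le2r,\qquad\|u(t)\|_\infty\le(2+B)r,\qquad\Lip U\le\big(2N(N+1)+2B+L\big)r.\label{eq:during}
\end{equation}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:scale} and a time shift, take $r=1$ and $t_0=0$. We have $\|\hat a\|_\infty\le B/3+\kappa\le B$. Let $v=u-\phi$ and $\eta=v(0,\cdot)$, so that $y=d+\eta$. By \eqref{eq:phi} and \eqref{eq:law},
\[
v_\tau=v_x+F,\qquad F(x,\tau)=f(x,y(\tau))-\hat a(x)\chi(\tau),\qquad v(1,\tau)=(\hat k*v)(1,\tau)+p_0(1-\tau)_+ .
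\]
Also $v(\cdot,0)=u(\cdot,0)$ and $v(\cdot,T)=u(\cdot,T)$. By Lemma~\ref{lem:kernel}, $|p_0|\le2e^B/\Lambda\le1$.

\underline{Before the dither reaches the outlet:} On $[0,1]$ we have $\eta=y$, and $|y|\le e^B/\Lambda$ by \eqref{eq:first}. Apply Lemma~\ref{lem:linear} with $\Delta=f(x,y)-b(x)y$, which satisfies $|\Delta|\le2Be^B/\Lambda$. We get
\begin{equation}
\|v(\tau)\|_\infty\le G\,\frac{1+2Be^B+2e^B}\Lambda\le\frac{G^2}\Lambda,\qquad\tau\in[0,1].\label{eq:phase1}
\end{equation}
Let $E=2G^3/\Lambda$, and note that $E\le1$. Let $\tau_1\in(1,T]$ be the largest time such that $\|v(\tau)\|_\infty\le E$ on $[0,\tau_1]$.

\underline{Lipschitz bound on $\eta$:} On $[0,\tau_1]$ we have $|v|\le1$ and $|y|\le2$. So $|F|\le3B$ and $\Lip F(\cdot,\tau)\le8D$. The derivative $(\hat k*v)_x=\hat k(0)v+\hat k'*v$ is bounded by $2K$. By \eqref{eq:conv}, $(\hat k*v)(1,\cdot)$ is therefore Lipschitz with constant $2K+K+3BK$. Hence
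\begin{equation}
\Lip v(1,\cdot)\le1+3K(1+B)\qquad\text{on }[0,\tau_1].\label{eq:LV}
\end{equation}
By \eqref{eq:outlet}, $\eta$ is $L$-Lipschitz on $I=[1,\tau_1]$. Note that $L$ does not depend on $N$.

\underline{While the dither acts:} On $I$ we have $F=b\eta+\Delta$ with $\Delta=\Delta_0+a-\hat a$. By \eqref{eq:par},
\begin{equation}
4BE^2=16BG^6/\Lambda^2\le\kappa.\label{eq:quad}
\end{equation}
Lemma~\ref{lem:avg} and the choice of $N$ now give $[\Delta]_I\le3\kappa$. Apply Lemma~\ref{lem:linear} on $I$, where $p=0$, and use \eqref{eq:phase1}:
\begin{equation}
\|v(\tau)\|_\infty\le\frac{G^3e^{-\mu(\tau-1)}}\Lambda+\frac{3q}{4\Lambda}<E,\qquad\tau\in I.\label{eq:phase2}
\end{equation}
The inequality is strict, so $\tau_1=T$ by continuity. At $\tau=T$, \eqref{eq:phase2} and the first condition in \eqref{eq:par} give \eqref{eq:contract}.

Finally, $|\phi|\le1+B$ and $\Lip\phi(1,\cdot)\le2N(N+1)+2B$. Together with $|v|\le1$ and \eqref{eq:LV}, this gives \eqref{eq:during}.
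\end{IEEEproof}

\begin{lemma}\label{lem:H1}
{\em [From the sup norm to $H^1$.]} Let $\beta\in\mathcal B(B,D)$, and let $u$ solve the plant with $u_0\in H^1(0,1)$ and a locally Lipschitz input. Suppose that $|\dot U(t)|+\|u(t)\|_\infty\le A\|u_0\|_\infty e^{-ct/4}$ for almost all $t\ge0$. Then \eqref{eq:Omega} holds with $M$ depending only on $(A,B,D,c)$.
\end{lemma}

\begin{IEEEproof}
Use \eqref{eq:rep} with $t_0=0$. The function $\mathcal U$ is continuous at $0$, so it is locally in $H^1$. The integral term is Lipschitz in $x$, with constant $(B+D)\max_{(t-1)_+\le s\le t}|y(s)|$. The derivative $u_0'$ contributes only for $t<1$. Hence
\[
\|u_x(t)\|\le e^{-c(t-1)/4}\big(\|u_0'\|+(1+B+D)A\|u_0\|_\infty\big).
\]
The other two terms of $\Omega(u(t))$ sum to at most $2\|u(t)\|_\infty^2$, and $\|u_0\|_\infty^2\le2\Omega(u_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
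Set
\begin{equation}
\lambda=c/4,\qquad\vartheta=\sqrt\theta,\qquad\mu=\lambda+\log(1/\vartheta).\label{eq:lam}
\end{equation}
Then \eqref{eq:H1} implies \eqref{eq:mu}. Since $\mu>\lambda$, there is a least integer $T\ge2$ with $4G^3e^{-\mu(T-1)}\le e^{-\lambda T}$. Let $q=e^{-\lambda T}$ and $\Lambda=64BG^7/q$, and choose $\kappa$ and $N$ by \eqref{eq:par}. Of these constants, only $N$ depends on $(D,K)$.

Lemma~\ref{lem:wp} gives a unique solution with a continuous input. By \eqref{eq:schedule} and \eqref{eq:contract}, $r_{n+1}\le qr_n$. Hence $r_n\le\Lambda\|u_0\|_\infty e^{-\lambda nT}$. Now \eqref{eq:during} gives \eqref{eq:sup} with $M_0=(2+B)\Lambda e^{\lambda T}$. It also gives the bound on $\dot U$ required in Lemma~\ref{lem:H1}, and so \eqref{eq:Omega} holds.

For the last assertion, $b_r\in H$, and Lemma~\ref{lem:kernel} bounds the left side of \eqref{eq:H1} by $(1+B)\epsilon(e^\lambda-1)/\lambda=\epsilon/\epsilon^*$. Condition \eqref{eq:H2} follows from the definition of $\hat{\mathcal K}$ and \eqref{eq:abbounds}.
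\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:regional}]
Clip the second argument of $\beta$ to $[-B_\nu,B_\nu]$. The new coefficient lies in $\mathcal B(B,D)$ and has the same $a_r,b_r$ for $r\le B_\nu/2$. Apply the preceding proof to it. Since $r_n\le r_0\le B_\nu/2$, \eqref{eq:during} gives $|y|\le B_\nu$. So the solution also solves the original plant, and it is unique because $f$ is locally Lipschitz.

For fixed $(c,\theta)$ and $B\ge1$, the quantities $\log G$, $T$ and $\log\Lambda$ are all $\mathcal O(B)$. This proves part 1.

For part 2, take $B_\nu=R$, a bound $B=o(\log R)$, the corresponding $D$, and a DeepONet with $\epsilon=\epsilon^*/2$, so that $\theta=1/2$. The radius in part 1 is at least $Re^{-CB}/2$, which tends to infinity with $R$.
\end{IEEEproof}

\section{A Model-Free Approach to Gain Scheduling}\label{sec:free}

A cycle depends on $\beta$ only through $a_r$ and $b_r$. We now measure these two functions before each cycle. The probe has the full amplitude $r$, but it is so short that it leaves the state at its original order of magnitude.

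Let $z_+(s)=1-|2s-1|$ and let $\ell\in(0,1/3)$. Define the probe
\[
\psi(s)=\begin{cases}z_+(s/\ell),&0\le s\le\ell,\\-z_+(s/\ell-1),&\ell\le s\le2\ell,\\z_N(s/\ell),&2\ell\le s\le3\ell,\\0,&\text{otherwise.}\end{cases}
\]
Let $P=(1+B)e^{2B}$, $t_n=n(T+2)$ and $r_n=P\Lambda\|u(t_n)\|_\infty$. If $r_n=0$, set $U=0$. Otherwise the controller takes three steps on $[t_n,t_{n+1}]$.
\begin{enumerate}
\item \emph{Probe.} For $\tau\in[0,2]$, apply $U(t_n+\tau)=u(1,t_n)(1-\tau)_++r_n\psi(\tau)$.
\item \emph{Estimate.} Let $s_i=t_n+1+(i-1)\ell$ and $\bar x=\min(x,1-\ell)$. From four snapshots of the state, form
\[
m_i(x)=\frac{u(\bar x,s_i+\ell)-u(\bar x+\ell,s_i)}{r_n\ell},\qquad i=1,2,3 .
\]
Let $\hat b$ be $m_1-m_2$ clipped to $[-B,B]$. Set $\hat a=m_3-\hat b\,u(0,s_3)/r_n$ and $\hat k=\hat{\mathcal K}(\hat b)$.
\item \emph{Stabilize.} Run the cycle \eqref{eq:law} with data $(r_n,\hat a,\hat k)$, starting at $t_n+2$.
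\end{enumerate}

\begin{theorem}\label{thm:free}
{\em [Global stabilization without a model.]} Let $B\ge1$, $D,K,c>0$ and $0<\epsilon<\epsilon^*$. There are constants $T,\Lambda,N,\ell,M_0,M$, depending only on these numbers, with the following property. For every $(\epsilon,K)$-approximation $\hat{\mathcal K}$ and every $\beta\in\mathcal B(B,D)$, the controller above gives a unique solution for each $u_0\in C[0,1]$. This solution satisfies \eqref{eq:sup}, and it satisfies \eqref{eq:Omega} if $u_0\in H^1(0,1)$.
\end{theorem}

\begin{lemma}\label{lem:probe}
{\em [Accuracy of the probe.]} Let $\beta\in\mathcal B(B,D)$, $r_n>0$ and $L_0=1+4B+2D$. Suppose that
\begin{equation}
\Lambda\ge1,\qquad N\ge4\Lambda^2,\qquad3\ell\le\frac1{P\Lambda},\qquad(8BL_0+2D)\ell\le\frac B{\Lambda^2}.\label{eq:ell}
\end{equation}
Then $\|u(t)\|_\infty\le2r_n$ on $[t_n,t_n+2]$, and $\|u(t_n+2)\|_\infty\le r_n/\Lambda$. Moreover $\hat b\in H$, $\Lip\hat a\le6D$, and
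\[
\|\hat b-b_{r_n}\|_\infty\le\frac{10B}\Lambda,\qquad\|\hat a-a_{r_n}\|_\infty\le\frac{16B}{\Lambda^2}.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:scale}, take $r_n=1$ and $t_n=0$. The initial state then has sup norm $\sigma=1/(P\Lambda)$.

\underline{Size of the state:} Let $v(x,\tau)=u(x,\tau)-\psi(\tau+x-1)$ and $\eta=v(0,\cdot)$. Then $y(\tau)=\psi(\tau-1)+\eta(\tau)$ and $v_\tau=v_x+f(x,y)$. The initial and boundary values of $v$ are bounded by $\sigma$. Since $\int|\psi|\le3\ell\le\sigma$,
\[
\|v(\tau)\|_\infty\le(1+B)\sigma+B\int_0^\tau\|v(s)\|_\infty\,ds .
\]
Gronwall's inequality gives $\|v(\tau)\|_\infty\le P\sigma=1/\Lambda$ on $[0,2]$. Since $|\psi|\le1$ and $u(\cdot,2)=v(\cdot,2)$, both bounds on $u$ follow. In particular $|y|\le2$. By \eqref{eq:outlet}, $\eta$ is $L_0$-Lipschitz on $[1,2]$.

\underline{The measurements:} By \eqref{eq:char},
\[
m_i(x)=\frac1\ell\int_{s_i}^{s_i+\ell}f\big(\bar x+s_i+\ell-s,\,y(s)\big)\,ds .
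\]
Hence $\Lip m_i\le2D$ and $\hat b\in H$. Let $\eta_i=\eta(s_i)$. Then $\eta_i=u(0,s_i)$ and $|\eta_i|\le1/\Lambda$, so $\Lip\hat a\le6D$.

The space argument in the integral is within $\ell$ of $x$, so replacing it by $x$ costs at most $2D\ell$. Next apply \eqref{eq:freeze}, which also holds for $\pm z_+$, with $m=\omega=2$. By \eqref{eq:ell}, the numbers $m_1(x),m_2(x),m_3(x)$ are within $B/\Lambda^2$ of
\[
\int_0^1f(x,z+\eta_1)\,dz,\qquad\int_{-1}^0f(x,z+\eta_2)\,dz,\qquad\int_0^1f\big(x,z_N(s)+\eta_3\big)\,ds,
\]
respectively.

\underline{The estimates:} Removing $\eta_1$ and $\eta_2$ changes each of the first two integrals by at most $4B/\Lambda$. After this, their difference is $b(x)$. Clipping does not increase the error, because $|b|\le B$. Thus
\[
\|\hat b-b\|_\infty\le\frac{8B}\Lambda+\frac{2B}{\Lambda^2}\le\frac{10B}\Lambda .
\]
By \eqref{eq:affine} and $N\ge4\Lambda^2$, we have $\|m_3-a-b\eta_3\|_\infty\le6B/\Lambda^2$. Adding $\|\hat b-b\|_\infty|\eta_3|\le10B/\Lambda^2$ gives the bound on $\hat a-a$.
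\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
Let $\theta=(1+\epsilon/\epsilon^*)/2$. Define $\lambda,\vartheta,\mu$ by \eqref{eq:lam} and $G$ by \eqref{eq:G}. Since $\mu>\lambda$, we can choose an integer $T\ge2$ with
\[
4G^3e^{-\mu(T-1)}\le q:=e^{-\lambda(T+2)}/P .
\]
Let
\[
\Lambda=\max\Big\{\frac{64BG^7}q,\ \frac{20Be^{2B}}{\epsilon^*-\epsilon}\Big\}.
\]
Then choose $\kappa$, $N$ and $\ell$ so that \eqref{eq:par} and \eqref{eq:ell} hold.

By Lemmas~\ref{lem:kernel} and~\ref{lem:probe},
\[
\|\hat k-\mathcal K(b_{r_n})\|_\infty\le\epsilon+10Be^{2B}/\Lambda\le\theta\epsilon^* .
\]
As before, this gives \eqref{eq:H1} at $r=r_n$, and hence \eqref{eq:mu}. By \eqref{eq:quad}, $16B/\Lambda^2\le\kappa$, so \eqref{eq:H2} holds as well.

Therefore Lemma~\ref{lem:cycle} applies at time $t_n+2$, and
\[
r_{n+1}\le Pq\,r_n=e^{-\lambda(T+2)}r_n .
\]
During the probe, $\|u(t)\|_\infty\le2r_n$ and $\Lip U\le(1+2(N+1)/\ell)r_n$. During the cycle, \eqref{eq:during} holds. These bounds give \eqref{eq:sup}. Lemma~\ref{lem:wp} gives existence, uniqueness and continuity of $U$, and Lemma~\ref{lem:H1} gives \eqref{eq:Omega}.
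\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{Scheduling on the outlet value is not global}

With the exact kernel $k(\cdot,\nu)=\mathcal K(\beta(\cdot,\nu))$, the controller of \cite{LBVK} is
\begin{equation}
U(t)=\int_0^1k\big(1-\xi,u(0,t)\big)u(\xi,t)\,d\xi.\label{eq:old}
\end{equation}
Its failure for large initial states was observed numerically in \cite{LBVK}. We give an explicit obstruction within our class.

\begin{proposition}\label{prop:orbit}
There is a smooth $\beta$, bounded together with each of its derivatives, for which the closed loop \eqref{eq:plant}, \eqref{eq:bc}, \eqref{eq:old} has a nonzero smooth periodic solution.
\end{proposition}

\begin{IEEEproof}
Let $h$ be the convolution on $\mathbb R$ of the uniform density on $[0,2/5]$ with a smooth probability density supported in $[0,1/10]$. Then $h$ is smooth and supported in $[0,1/2]$. Integrating a $2/5$-periodic function against $h$ gives its mean.

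Let $\beta(x,\nu)=h(1-x)g(\nu)$, where $g$ is smooth, compactly supported, and equal to $\nu$ on $[-1,3]$. Since $\beta(\cdot,\nu)$ vanishes on $[0,1/2]$, we have $\beta*\beta=0$ on $[0,1]$. Hence $k=-\beta$.

Let $y(t)=1+\sqrt2\cos5\pi t$. It has period $2/5$, mean $1$ and mean square $2$, and $y(t+1)=2-y(t)$. The function
\[
u(x,t)=y(t+x)-\int_0^xh(1-x+\xi)\,y(t+\xi)^2\,d\xi
\]
solves \eqref{eq:plant} with $u(0,t)=y(t)$. Its boundary value is $u(1,t)=y(t+1)-2=-y(t)$. For $x\le1/2$ we have $u(x,t)=y(t+x)$. So the right side of \eqref{eq:old} is $-y(t)\int_0^1h(\xi)y(t+\xi)d\xi=-y(t)$, as required.
\end{IEEEproof}

Replacing $\beta(x,\nu)$ by $\beta(x,\nu/s)$ multiplies this orbit by $s>0$. Thus \eqref{eq:old} has no radius of attraction that is uniform over a class $\mathcal B(B,D)$ containing this example.

\subsection{Exact prediction is not robustly global}

The predictor feedback in the style of \cite{K10,SA}, for a model $f^0(x,\nu)=\beta^0(x,\nu)\nu$, is
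\begin{equation}
Y(x)=u(x,t)+\int_0^xf^0\big(x-\xi,Y(\xi)\big)d\xi,\qquad U(t)=-\int_0^1f^0\big(1-\xi,Y(\xi)\big)d\xi.\label{eq:pred}
\end{equation}
If $\beta^0=\beta\in\mathcal B(B,D)$, then $Y(x)=y(t+x)$, and \eqref{eq:pred} brings the state to zero in finite time. But no margin like \eqref{eq:margin} holds for this law.

\begin{proposition}\label{prop:pred}
Let $\beta^0=2\cos\nu$ and $\beta=2\cos\nu+\varrho$. For every $\varrho\in(0,2)$, the closed loop \eqref{eq:plant}, \eqref{eq:bc}, \eqref{eq:pred} has infinitely many nonzero equilibria.
\end{proposition}

\begin{IEEEproof}
Here $f$ and $f^0$ do not depend on $x$. For $\nu>0$, the profile $u(x)=\nu-f(\nu)x$ is stationary for \eqref{eq:plant}. Its predictor solves $Y'=f^0(Y)-f(\nu)$ with $Y(0)=\nu$. The profile is a closed-loop equilibrium exactly when $Y(1)=0$. On the open set where $f(\nu)>\max_{[0,\nu]}f^0$, this holds if
\[
J(\nu):=\int_0^\nu\frac{ds}{f(\nu)-f^0(s)}=1 .
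\]
The points $2\pi j$, $j\ge1$, lie in this set. As $j\to\infty$,
\[
J(2\pi j)=\int_0^1\frac{ds}{2+\varrho-2s\cos2\pi js}\to\int_0^1\frac{ds}{\sqrt{(2+\varrho)^2-4s^2}}=\frac12\arcsin\frac2{2+\varrho}<1 .
\]
Since $f(2\pi j+\pi)<0$, there is a first $\nu_j\in(2\pi j,2\pi j+\pi)$ with $f(\nu_j)=\max_{[0,\nu_j]}f^0$. The integral $J(\nu_j)$ diverges, because $f^0$ is locally Lipschitz. By Fatou's lemma, $J(\nu)\to\infty$ as $\nu\uparrow\nu_j$. Since $J$ is continuous on $[2\pi j,\nu_j)$, it takes the value $1$ there for every large $j$.
\end{IEEEproof}

\subsection{The accuracy and growth conditions}

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} fails for every $\theta>1$. The number $\epsilon^*$ cannot be replaced by any number larger than $(1+B)\epsilon^*$.
\end{proposition}

\begin{IEEEproof}
Take $\beta=0$, $\hat a_r=0$ and $\hat k_r\equiv\epsilon$. This is the schedule produced by $\hat{\mathcal K}=\mathcal K+\epsilon$. That map is an $(\epsilon,K)$-approximation for some $K$, because $k'=-b'+b(0)k+b'*k$.

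The left side of \eqref{eq:H1} equals $\epsilon/((1+B)\epsilon^*)$. If it exceeds $1$, there is a real $\lambda'<c/4$ with $\epsilon\int_0^1e^{\lambda'x}dx=1$. The function $v=e^{-\lambda'(t+x)}$ then solves $v_t=v_x$ and $v(1,t)=\epsilon\int_0^1v(\xi,t)d\xi$. Start from $u_0=v(\cdot,0)$. In every cycle $p_0=0$ and $u=r_n\phi+v$. Thus $u(nT)=e^{-\lambda'nT}u_0$ for any $T,\Lambda,N$, which contradicts \eqref{eq:sup} and \eqref{eq:Omega}.
\end{IEEEproof}

The growth conditions on $\beta$ are also close to the limits that apply to any controller. Let $\beta=\log^\alpha(e+\nu^2)$ and $u_0\equiv R>0$. On $[0,1]$ the outlet solves $\dot y=y\log^\alpha(e+y^2)$ with $y(0)=R$, whatever the input.
\begin{itemize}
\item For every $\alpha>0$, $y(t)\ge R\exp\big(t\log^\alpha(e+R^2)\big)$. So no controller achieves \eqref{eq:sup} with $M_0$ independent of $R$.
\item For $\alpha>1$ and large $R$, the outlet blows up before time $1$. So even semiglobal stabilization is impossible.
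\end{itemize}
Corollary~\ref{cor:regional} gives semiglobal stabilization for every $\alpha<1$. We do not know whether our design does so for $\alpha=1$.

\subsection{The Chebyshev plant}

The simulations in \cite{LBVK} use $\beta(x,\nu)=5\cos((\gamma+\nu)\arccos x)$. For $\gamma=5$ they show \eqref{eq:old} failing already at $u_0\equiv0.05$. This coefficient is bounded, but $\beta_x$ is not. It is still covered if the dither frequency is scheduled too.

\begin{proposition}\label{prop:cheb}
For this plant and any $\gamma\in\mathbb R$ and $c>0$, the controller \eqref{eq:law}, \eqref{eq:schedule} can be designed with one DeepONet, and with $N$ a function of $r_n$, so that \eqref{eq:sup} holds for all $u_0\in C[0,1]$.
\end{proposition}

\begin{IEEEproof}
Let $\varphi=\arccos x\in[0,\pi/2]$. Since $\varphi\le\frac\pi2\sin\varphi$, the bounds \eqref{eq:class} hold for $|\nu|\le2r$ with $B=5$ and $D(r)=8(|\gamma|+2r)^2$. Also
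\[
b_r(x)=10\cos(\gamma\varphi)\int_0^1z\cos(r\varphi z)\,dz .
\]
Integration by parts gives $|b_r(x)|\le20/(r\varphi)$. Hence $\|b_r\|_1\le10\pi/r$.

Let $\theta=1/2$ and $r^*=20\pi e^{c/4}$. Take a DeepONet $\hat{\mathcal K}$ of accuracy $\epsilon^*/2$ for the bounds $(5,D(r^*))$. Use $\hat a_r=a_r$, with $\hat k_r=\hat{\mathcal K}(b_r)$ for $r\le r^*$ and $\hat k_r=0$ for $r>r^*$. Then \eqref{eq:H1} holds for all $r$.

Take $T,\Lambda,\kappa$ as in the proof of Theorem~\ref{thm:main}. In cycle $n$, choose $N$ by \eqref{eq:par} with $D=D(r_n)$. Apply Lemma~\ref{lem:cycle} to $\beta$ with its second argument clipped to $[-2r_n,2r_n]$. By \eqref{eq:during} the clipping is inactive. So $r_{n+1}\le qr_n$, and \eqref{eq:sup} follows with the same $M_0$, which does not depend on $D$.
\end{IEEEproof}

\section{Conclusion}

When the recirculation gain is bounded and uniformly Lipschitz in space, scheduling on a dither amplitude turns linear backstepping into a globally exponentially stabilizing design. One neural operator of fixed accuracy serves all amplitudes. Its input can be measured online, so only two bounds on the plant have to be known. Our overshoot and dither frequency are large, and we have not tried to optimize them. It remains open how much of the result survives measurement noise or a bandwidth limit on the actuator.

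\end{document}
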